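# False selections can help: the limiting path of forward selection in ultra-high dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a wrongly selected covariate does to the later steps of forward selection in a varying coefficient model. We assume independent Gaussian covariates, Gaussian errors, splines of dimension $L$ with $L\log n\ll\log p\ll n$, and $O(n/\log p)$ weak coefficient functions of finitely many shapes. Under a non-tangency condition, we find the limit of the selection path on the scale of $n/\log p$ steps. The selected noise covariates truncate the residual variance function at a falling level, and this can admit true covariates that would otherwise lose to the noise. When there are $o(n/\log p)$ weak covariates, the boundary for sure screening within $O(n/\log p)$ steps is explicit. If $\rho$ is the ratio of the largest to the smallest error variance, unweighted forward selection then needs at most $1+\frac12\log\rho$ times the squared signal needed by an oracle, whereas marginal screening can need $\rho$ times as much. Both constants are sharp.

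## 1 Introduction

We observe $n$ independent copies of $(X_1,\dots,X_p,T,Y)$ from the varying coefficient model
$$Y=\sum_{j=0}^p\beta_j(T)X_j+\epsilon, \tag{1}$$
where $X_0\equiv1$, $T\in[0,1]$, and most of the functions $\beta_j$ vanish. Cheng, Honda and Zhang [1] proposed a forward procedure for this model. It expands each coefficient in $L$ B-splines and repeatedly adds the covariate that most reduces the residual sum of squares. When it starts from the intercept, its first step ranks the covariates as the nonparametric independence screening (NIS) of Fan, Ma and Dai [4] does.

Existing theory either excludes false selections or bounds their number. The preprint version of [1] proves selection consistency under a condition that makes every step correct, and it recommends the procedure for screening when that condition fails. Its squared signals must exceed $L\log p/n$ by a power of $n$. The journal version proves screening consistency. For linear models, sufficient conditions that tolerate false selections are given in [5, 6, 10], and Su [7] locates the first false selection.

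This leaves a natural question. *What do the false selections do to the steps that follow, and can they be the reason that a true covariate is found?*

Here is an informal account of the answer. Let $w(t)$ be the residual variance near $T=t$. A spline coefficient can concentrate where $w$ is largest, so the best noise covariate reduces the sum of squares by about $2\log p\cdot\max_tw(t)$. Selecting it lowers the peak of $w$ and leaves the rest unchanged. All the other noise covariates become less competitive, while a true covariate acting away from the peak loses nothing. False selections therefore do part of the work of weighted least squares.

We make this precise for independent Gaussian covariates and Gaussian errors, with $L\log n\ll\log p\ll n$ and squared signals of the critical order $\log p/n$. The coefficient functions of this order may have finitely many shapes.

- Theorem 1 gives, under a non-tangency condition, the selected true covariates, the number of false ones and the residual variance function along the path.
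- Theorem 2 gives the exact boundary for sure screening within $O(n/\log p)$ steps when there are $o(n/\log p)$ weak covariates, or when they share one shape.
- Theorem 3 and Proposition 1 show that, in the first of these cases, false selections reduce the worst-case loss against an oracle from $\rho$ to $1+\frac12\log\rho$.

The effect does not require heteroscedastic errors. Unselected varying effects also make the residual variance depend on $T$; see Example 2.

The closest precedent for the mechanism is in source coding. Venkataramanan, Sarkar and Tatikonda [9] showed that greedy fitting by Gaussian columns attains the Gaussian distortion-rate function for a stationary source. Truncating variances at a common level is the classical reverse water-filling [2], and reaching it in stages is successive refinement [3]. In our problem the algorithm is not told the variance function, it refits by least squares, and true covariates compete with the noise and change the residual when they enter.

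Section 2 describes the procedure and its limit. Section 3 states the assumptions and results, Section 4 works out two examples, and Section 5 contains the proofs.

## 2 Method

For $f\in\mathbb R^n$ let $E_nf=n^{-1}\sum_if_i$ and $\|f\|^2=E_nf^2$. Vectors are multiplied coordinatewise. A function $\phi$ on $[0,1]$ is identified with the vector $(\phi(T_i))_{i\le n}$, and $E\phi$ means $E\phi(T)$. Throughout,
$$h=2\log p/n .$$

### 2.1 Forward selection procedure

Let $\mathcal G$ be the $L$-dimensional space of splines of a fixed order $m$ with equally spaced simple knots, and put $\mathcal V_S=\{\sum_{j\in S}g_jX_j:g_j\in\mathcal G\}$. We write $S_k$ for the set selected after $k$ steps, so that $S_0$ is the initial set. Let $P_k$ be the orthogonal projection onto $\mathcal V_{S_k}$ and let $r_k=Y-P_kY$. The *gain* of a candidate $l$ is
$$G_k(l)=\|r_k\|^2-\min_{f\in\mathcal V_{S_k\cup\{l\}}}\|Y-f\|^2 .$$
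The procedure of [1] forms $S_{k+1}$ by adding the candidate with the largest gain. Ties go to the smallest index.

We index the path by a stopping level $u>0$:
$$k(u)=\min\{k:\max_lG_k(l)<uh\},\qquad \widehat S(u)=S_{k(u)} .$$
Thus we stop when the sum of squares would fall by less than $2u\log p$. Note that $hk(u)\le\|Y\|^2/u$. The BIC rule of [1] stops instead when $n\log\|r_k\|^2+\#S_k\,L\log n$ first increases.

### 2.2 Sparsity assumptions

**Assumption B.** The set $\{0,\dots,p\}$ is the disjoint union of $S_0$, a fixed number of nonempty classes $H_1,\dots,H_A$, and a set $N$.

- B(1) The set $S_0$ is fixed and contains $0$. Its coefficient functions are fixed and continuous.
- B(2) For $j\in H_a$ we have $\beta_j=\pm\sqrt h\,b_a$, where $b_a\not\equiv0$ is fixed and continuous. Moreover $h\#H_a\to\mu_a\in[0,\infty)$.
- B(3) For $j\in N$ we have $\beta_j\equiv0$.

The members of $H=\bigcup_aH_a$ are the *weak covariates*, and those of $N$ are the *noise covariates*. Covariates with effects of order one are taken to be in $S_0$ already. Any fixed number of weak covariates with arbitrary continuous shapes is covered, with all $\mu_a=0$. With $\sigma^2(t)$ denoting the error variance, put
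$$V=\sigma^2+\sum_a\mu_ab_a^2,\qquad \rho=\max V/\min V .$$

### 2.3 The limiting recursion

Start with $\mathcal A_1=\{1,\dots,A\}$ and $\tau_0=\infty$. In round $q$, define the following for finite $u\in(0,\tau_{q-1}]$:
$$V_q=\sigma^2+\sum_{a\in\mathcal A_q}\mu_ab_a^2,$$
$$\Lambda_q(u)=\max\Big\{0,\ \frac1{\tau_1}-\frac1{V_1},\ \dots,\ \frac1{\tau_{q-1}}-\frac1{V_{q-1}},\ \frac1u-\frac1{V_q}\Big\},$$
$$J_{q,a}(u)=E\,\frac{b_a^2}{\{1+\Lambda_q(u)V_q\}^2}.$$
Here $V_q$ and $\Lambda_q(u)$ are functions of $t$. Let
$$\tau_q=\max_{a\in\mathcal A_q}\ \sup\{u\in(0,\tau_{q-1}):J_{q,a}(u)>u\},$$
where empty maxima and suprema are $0$. If $\tau_q=0$, stop. Otherwise obtain $\mathcal A_{q+1}$ by deleting the classes that attain the maximum.

Finally set $\Lambda(u)=\Lambda_q(u)$ for $\tau_q\le u\le\tau_{q-1}$. This is well defined and continuous in $u>0$, because $V_{q+1}\le V_q$.

In the limit, $\mathcal A_q$ lists the unselected classes, and $hJ_{q,a}$ is the gain of a member of class $a$. The selected noise covariates act together like one noisy measurement of the unexplained part of $Y$, with precision $\Lambda(u)$.

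## 3 Assumptions and theoretical properties

Assumption B and the following four assumptions are in force throughout.

**Assumption T.** The density of $T$ is bounded away from $0$ and $\infty$ on $[0,1]$.

**Assumption X.** $X_1,\dots,X_p$ are independent $N(0,1)$ variables, independent of $T$.

**Assumption E.** Given $T$ and the covariates, $\epsilon\sim N(0,\sigma^2(T))$, where $\sigma$ is fixed, continuous and positive.

**Assumption D.** $L\to\infty$, $L\log n=o(\log p)$ and $\log p=o(n)$.

For the usual choice $L\asymp n^{1/5}$, Assumption D allows $\log p=n^c$ for any $c\in(1/5,1)$. The next condition is used only in Theorem 1. Its non-strict form holds by the definition of $\tau_q$.

**Assumption N (non-tangency).** In every round, $J_{q,a}(u)<u$ for all $a\in\mathcal A_q$ and all finite $u\in(\tau_q,\tau_{q-1}]$.

**Theorem 1.** *Suppose that Assumption N also holds, and fix $u\in(\tau_q,\tau_{q-1})$.*

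*(i) With probability tending to one, $\widehat S(u)\cap H=\bigcup_{a\notin\mathcal A_q}H_a$.*

*(ii) In probability, $h\,\#(\widehat S(u)\cap N)\to E\{u\Lambda(u)+\int_u^\infty\Lambda(s)\,ds\}$.*

*(iii) For every continuous $\phi$, $E_n(\phi r_{k(u)}^2)\to E[\phi V_q/\{1+\Lambda(u)V_q\}]$ in probability.*

If all $\mu_a=0$, the residual variance in (iii) is $\min(\sigma^2,u)$ and the limit in (ii) is $E\log^+(\sigma^2/u)$. These are the reverse water-filling formulas.

To describe screening, we define a marginal, a forward and an oracle measure of signal strength:
$$\mathcal M(b)=\frac{Eb^2}{\max V},\qquad \mathcal F(b)=\sup_{u>0}\frac{E\{b^2\min(1,u/V)^2\}}u,\qquad \mathcal I(b)=E\frac{b^2}V .$$

**Theorem 2.** *Each conclusion below holds with probability tending to one. The constants $u,c>0$ are nonrandom, and $C$ is any fixed constant.*

*(i) If $\mathcal F(b_a)>1$, then $H_a\subset\widehat S(u)$ for some $u$. The BIC rule does not stop within $Cn/\log p$ steps, so it also retains $H_a$.*

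*(ii) Suppose that $\mu_{a'}=0$ for all $a'\ne a$. If $\mathcal F(b_a)<1$, no member of $H_a$ is selected within $Cn/\log p$ steps. If $\mathcal M(b_a)<1$, then for some $c$ at least $cn/\log p$ noise covariates are selected before any member of $H_a$.*

*(iii) If $\mathcal M(b_a)<1$, then for some $c$ at least $p^c$ noise covariates have a larger initial gain $G_0$ than every member of $H_a$.*

Thus false selections help whenever $\mathcal M(b_a)<1<\mathcal F(b_a)$. A marginal screening list must then have length at least $p^c$ to contain one member of $H_a$. The forward procedure finds all of $H_a$ in $O(n/\log p)$ steps. The next theorem measures the width of this range.

**Theorem 3.** *For every continuous $b\not\equiv0$,*
$$\mathcal I(b)/\rho\le\mathcal M(b)\le\mathcal F(b)\le\mathcal I(b)\le(1+\tfrac12\log\rho)\,\mathcal F(b).$$
*For every continuous positive $V$, we have $\sup_b\mathcal I/\mathcal M=\rho$ and $\sup_b\mathcal I/\mathcal F=1+\frac12\log\rho$.*

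The three measures coincide when $V$ is constant, as in a homoscedastic linear model. In the sparse case, $\mathcal I=1$ is the boundary for all methods.

**Proposition 1.** *Suppose that all $\mu_{a'}=0$, and let $j\in H_a$. If $\mathcal I(b_a)<1$, any rule that is equivariant under permutations of the candidates and keeps at most $p^{o(1)}$ of them keeps $j$ with probability tending to zero. If $\mathcal I(b_a)>1$, a rule that knows $b_a$, $\sigma$ and the coefficients in $S_0$ ranks $j$ above all noise covariates with probability tending to one.*

These results concern the first $O(n/\log p)$ steps. We make no claim about later steps, about the final size of the BIC model, or about correlated or non-Gaussian designs.

## 4 Examples

The numbers below are values of the asymptotic formulas, not simulation results.

**Example 1.** Let $T$ be uniform, let $\sigma^2(t)=\rho^t$, and take one weak covariate with constant $b$. With $\ell=\log\rho>0$,
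$$\mathcal M=\frac{b^2}\rho,\qquad \mathcal I=\frac{b^2(1-\rho^{-1})}\ell,\qquad \mathcal F=\frac{b^2}\ell\max_{0\le s\le\ell}\big\{(s+\tfrac12)e^{-s}-\tfrac12e^{s-2\ell}\big\}.$$
At $\rho=100$, NIS needs about $21.5$ times the squared signal needed by the oracle, and forward selection about $1.63$ times. As $\rho\to\infty$, the first factor diverges and the second tends to $\sqrt e$.

**Example 2.** Let $\sigma\equiv1$. Take $p_0$ weak covariates with coefficients $\pm\sqrt{ch}\,\beta$, where $n\sim2cp_0\log p$. The coefficients are then asymptotic to $\pm\beta/\sqrt{p_0}$, and $V=1+\beta^2$. By Theorem 2, the screening threshold is $c=1/\mathcal F(\beta)$.

Suppose that $\beta^2=1$ outside an interval of probability $0.01$, inside which $\beta^2$ has a peak of height $99$. Then NIS fails for every $c<50$. Taking $u=2$ in the definition of $\mathcal F$ shows that forward selection succeeds for every $c>2.03$.

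## 5 Proofs

By changing the signs of covariates, we may assume that $\beta_j=\sqrt h\,b_a$ on $H_a$. For $J\subset H$, put $U_J=\sum_{j\in J}\beta_jX_j$ and $d_J=\sum_{j\in J}\beta_j^2$. Let
$$\xi_k=\epsilon+U_{H\setminus S_k},\qquad v_k=\sigma^2+d_{H\setminus S_k},\qquad z_k=\xi_k-r_k=P_kY-\sum_{j\in S_k}\beta_jX_j,$$
and let $N_k=\#(S_k\cap N)$. The letters $c$ and $C$ denote constants that may change from line to line.

We call the knot intervals *cells*. Let $\mathcal P\supset\mathcal G$ be the functions that are polynomials of degree less than $m$ on each cell, and let $\Phi=\{\psi\in\mathcal P:\|\psi\|_\infty\le1\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal G$.

We condition on the $T_i$. By Assumptions T and D, we may suppose that their empirical law converges and that each of the $8m^2$ equal parts of every cell contains between $cn/L$ and $Cn/L$ points. Markov's inequality for polynomials then shows that any $g\in\mathcal P$ satisfies $|g(T_i)|\ge\frac12\sup_I|g|$ at $cn/L$ or more points of each cell $I$. Projecting onto a maximizing direction extends this to vector-valued $g$. In particular,
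$$\sup_I|g|^2\le\frac{CL}n\sum_{T_i\in I}|g(T_i)|^2,\qquad \max_i\Pi_{ii}\le\frac{CL}n. \tag{2}$$

In Lemmas 1–4, $K=\lceil C/h\rceil$ for an arbitrary fixed $C$, and $\phi$ is a fixed continuous function. Error terms are uniform in $k\le K$ and in all other varying arguments. Assumption D gives
$$(K+\#H)L\log n=o(n). \tag{3}$$
Also $\|r_k\|\le\|Y\|\le C$ with probability tending to one. We prove all the lemmas in Section 5.2.

The first lemma bounds the gains of noise covariates from below.

**Lemma 1.** *Let $\phi\ge0$, $E\phi=1$ and $0<\delta<1$. With probability tending to one, for every $k\le K$ at least $p^{\delta/3}$ indices $l\in N\setminus S_k$ satisfy $G_k(l)\ge(1-\delta)hE_n(\phi r_k^2)$.*

The second allows us to localize the normal equations in $t$.

**Lemma 2.** *Uniformly over $\#S\le K+\#S_0$ and $f\in\mathcal V_S$ with $\|f\|\le1$, we have $\operatorname{dist}(\phi f,\mathcal V_S)=o_P(1)$.*

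The third concerns the weak covariates.

**Lemma 3.** *Let $J,J'\subset H$ and $\psi\in\Phi$.*

*(a) The averages $E_n\{\psi(U_JU_{J'}-d_{J\cap J'})\}$, $E_n(\psi U_J\epsilon)$ and $E_n\{\psi(\epsilon^2-\sigma^2)\}$ are $o_P(1)$. So are $\operatorname{dist}(U_J,\mathcal V_J)$ and $\operatorname{dist}(z_k,\mathcal V_{S_k})$.*

*(b) If $J\subset H\setminus S_k$, then $E_n\{\psi r_k(U_J-d_J\xi_k/v_k)\}=o_P(1)$. Also $E_n\{\psi r_k(\epsilon/\sigma^2-\xi_k/v_k)\}=o_P(1)$.*

*(c) With probability tending to one, $\|g\epsilon\|\le C\|g\|$ for all $g\in\mathcal P$. For $j\in H_a\setminus S_k$,*
$$\{G_k(j)/h\}^{1/2}=\|\Pi(b_ar_k\epsilon/\sigma^2)\|+o_P(1).$$

In (a) and (b) we may multiply $\psi$ by any member of a fixed compact subset of $C[0,1]$, since such functions are uniformly close to cellwise constant ones.

The fourth lemma limits how much $N_k$ noise covariates can explain. It is a sequential form of the rate-distortion converse.

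**Lemma 4.** *Fix $M$ and $C$. Let $k_1\le\dots\le k_M=k\le K$ and $R_s=H\cap(S_{k_{s+1}}\setminus S_{k_s})$. Let $\psi\in\Phi$, and let $\gamma\in\mathcal P$ satisfy $1/C\le\gamma\le C$. Then*
$$\sum_{s<M}E_n\Big(\frac{2U_{R_s}z_{k_s}}{v_{k_s}}-\frac{d_{R_s}z_{k_s}^2}{v_{k_s}^2}\Big)+E_n\Big\{\log(\gamma v_k)+\frac{\xi_k^2}{v_k}-\gamma(r_k-\psi z_k)^2\Big\}\le hN_k+o_P(1).$$

Realize all samples on one probability space. Any subsequence of $n$ has a further subsequence along which Lemmas 1–4 hold almost surely, for all their constants and all $\phi$, since a countable dense family suffices. Fix such an outcome. It is enough to obtain the conclusions of Theorems 1 and 2 along some further subsequence of any given one, so we pass to subsequences freely.

The last lemma is a deterministic statement about this outcome. We usually suppress the argument $t$.

**Lemma 5.** *Along a subsequence there are continuous functions $F(x)$, $v(x,t)$ and $w(x,t)$, $x\ge0$, with the following properties. Both $v$ and $w$ are nonincreasing in $x$, $0<w\le v$, and $w(0)=v(0)=V$. Put*
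$$\theta(x)=\max_tw(x,t),\qquad\lambda=\frac1w-\frac1v,\qquad J_a(x)=E\frac{b_a^2}{\{1+\lambda(x)v(x)\}^2}.$$

*(a) If $hk\to x$, then $hN_k\to F(x)$, $v_k\to v(x)$ and $E_n(\phi r_k^2)\to E\{\phi w(x)\}$. Moreover $\liminf\max_lG_k(l)/h\ge\theta(x)$, and $G_k(j)/h\to J_a(x)$ uniformly in $j\in H_a\setminus S_k$.*

*(b) The measure that places the gain of each noise step $k$ at the point $hk$ converges vaguely to $\theta\,dF$. Also $dF=\theta\,d(E\lambda)$.*

*(c) We have $\lambda(x)=\sup_{y\le x}\{1/\theta(y)-1/v(y)\}_+$. The supremum is unchanged if it is restricted to $y<x$ in the support of $dF$.*

### 5.1 Proofs of Theorems 1–3 and Proposition 1

By Helly's theorem we may assume that $hk(u)\to x(u)$ for every $u>0$. We use two consequences of Lemma 5.

**(P1)** We have $\theta(x(u))\le u$. If $J_a(x(u))>u$, then $H_a\subset\widehat S(u)$ eventually. Both statements follow from Lemma 5(a) at step $k(u)$.

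**(P2)** If $y\in\operatorname{supp}dF$ and $\theta(y)<u$, then $x(u)\le y$. Otherwise all steps near time $y$ would have gain at least $uh$. Lemma 5(b) would then give $\theta\,dF\ge u\,dF$ near $y$, which is impossible.

**Proof of Theorem 1.** We first prove by induction on $q$:

$(\mathrm I_q)$ For $0<u<\tau_q$, all classes outside $\mathcal A_{q+1}$ are eventually contained in $\widehat S(u)$.

Assume $(\mathrm I_s)$ for $s<q$ and let $u<\tau_{q-1}$. Then $v(x(u))\le V_q$. Take $y<x(u)$ in the support of $dF$, so that $\theta(y)\ge u$ by (P2). Let $s\le q$ be the largest index with $\theta(y)<\tau_{s-1}$. Applying (P2) and $(\mathrm I_{s-1})$ at a level between these two numbers gives $v(y)\le V_s$; for $s=1$ this bound is trivial.

If $s<q$, then $1/\theta(y)-1/v(y)\le1/\tau_s-1/V_s$. If $s=q$, the same difference is at most $1/u-1/V_q$. By Lemma 5(c),
$$v(x(u))\le V_q,\qquad\lambda(x(u))\le\Lambda_q(u)\qquad(u<\tau_{q-1}). \tag{4}$$
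Hence $J_a(x(u))\ge J_{q,a}(u)$. For a class deleted in round $q$, the right side exceeds $u$ along a sequence $u\uparrow\tau_q$. Now (P1) and the monotonicity of $\widehat S(u)$ give $(\mathrm I_q)$.

Next we prove by induction:

$(\mathrm E_q)$ For $u>\tau_q$, eventually $\widehat S(u)$ meets no class in $\mathcal A_q$.

Assume $(\mathrm E_s)$ for $s<q$. We claim that, for $0<g\le\tau_{q-1}$,
$$v(y)\ge V_q\ \text{ and }\ x(u')\le y\text{ for all }u'>g\quad\Longrightarrow\quad\lambda(y)\ge\Lambda_q(g). \tag{5}$$
Indeed, (P1) gives $\theta(y)\le g$, so $\lambda(y)\ge1/g-1/V_q$. For $s<q$ and $u'>\tau_s$, (P1) and $(\mathrm E_s)$ give $\lambda(y)\ge\lambda(x(u'))\ge1/u'-1/V_s$. Letting $u'\downarrow\tau_s$ proves (5).

Suppose that $(\mathrm E_q)$ fails at $u$. Along a subsequence, consider the first step that selects a member of a class in $\mathcal A_q$. We may assume that this class is always $a$ and that the rescaled time of the step tends to $y$. We may also assume that the smallest gain realized up to and including this step, divided by $h$, tends to some $g$.

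Then $g\ge u>\tau_q$, and $g\le\tau_{q-1}$ by $(\mathrm E_{q-1})$. The hypotheses of (5) hold, so $g\le J_a(y)\le J_{q,a}(g)$. This contradicts Assumption N, and part (i) follows.

For $u\in(\tau_q,\tau_{q-1})$, part (i), (4) and (5) give $v(x(u))=V_q$ and $\lambda(x(u))=\Lambda(u)$. This proves (iii).

Finally, let $u<u'$ be different from all the $\tau_s$. By (P1) and (P2), $u\le\theta\le u'$ on the support of $dF$ strictly between $x(u')$ and $x(u)$. By Lemma 5(b), $F(x(u))-F(x(u'))$ therefore lies between $u$ and $u'$ times $E\{\Lambda(u)-\Lambda(u')\}$. Both $\Lambda(u')$ and $F(x(u'))$ vanish for large $u'$. Summing over fine partitions gives $F(x(u))=-\int_u^\infty s\,dE\Lambda(s)$, and integration by parts gives (ii). $\square$

**Proof of Theorem 2.** (i) Choose $u$ with $E\{b_a^2\min(1,u/V)^2\}>u$. Since $v\le V$, (P2) and Lemma 5(c) give $\lambda(x(u))\le(1/u-1/V)_+$. Hence $J_a(x(u))>u$, and (P1) applies.

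Lemma 1 with $\phi\equiv1$ and $\delta=1/2$ shows that $n\log\|r_k\|^2$ falls by at least $\log p$ at each of the first $K$ steps. This exceeds $L\log n$, so the BIC rule does not stop.

(ii) Suppose that the first member of $H_a$ enters at a finite limiting time $y$. On $[0,y]$ we have $v=V$, so $w=\min(V,\theta)$ by Lemma 5(c). The entering covariate has the largest gain, and therefore
$$\theta(y)\le J_a(y)=E\{b_a^2\min(1,\theta(y)/V)^2\}.$$
This forces $\mathcal F(b_a)\ge1$, which proves the first statement.

It also forces $\theta(y)\le Eb_a^2$. By Lemma 5(b),
$$F(y)=E\log^+\{V/\theta(y)\}\ge E\log^+(V/Eb_a^2),$$
which is positive when $\mathcal M(b_a)<1$. If instead the entry time tends to infinity, the second statement follows from $F(x)\ge x-\mu_a$.

(iii) Choose $\phi$ and $\delta$ in Lemma 1 with $(1-\delta)E(\phi V)>Eb_a^2=J_a(0)$, and take $k=0$. $\square$

**Proof of Theorem 3.** Let $\ell=\log\rho$ and $Z=\log(V/\min V)$. Then
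$$\mathcal F(b)=\sup_{s\in\mathbb R}E\{(b^2/V)e^{-|Z-s|}\}.$$
Taking $s=\ell$ gives $\mathcal M(b)$, so the first three inequalities follow.

Let $\pi=\frac12(\delta_0+\delta_\ell+\mathrm{Leb}_{[0,\ell]})$, which has mass $1+\ell/2$. Direct integration gives
$$\int e^{-|z-s|}\,\pi(ds)=1\qquad(0\le z\le\ell), \tag{6}$$
and the integral is smaller for other $z$. This is the weight measure of an interval in the theory of magnitude of metric spaces [12]. Integrating over $s$ against $\pi$ gives $\mathcal I\le(1+\ell/2)\mathcal F$.

The continuous function $Z$ takes every value in $[0,\ell]$. Taking $b^2$ to be a sum of narrow bumps, we can make the image of the measure $(b^2/V)\,dP_T$ under $Z$ converge weakly to $\pi$. Then $\mathcal I\to1+\ell/2$. Also $\mathcal F\to1$, by (6) and the equicontinuity of the kernels. A single bump at a minimizer of $V$ gives $\mathcal I/\mathcal M\to\rho$. $\square$

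**Proof of Proposition 1.** Write $\mathcal I=\mathcal I(b_a)$, and let $P_0$ be the law obtained by setting $\beta_j=0$. Under $P_0$, the index $j$ is exchangeable with the noise indices, so it is kept with probability at most $p^{-1+o(1)}$. Under the true law $P$,
$$\log\frac{dP}{dP_0}=nE_n\Big(\frac{\beta_jX_j\epsilon}{\sigma^2}+\frac{\beta_j^2X_j^2}{2\sigma^2}\Big)=\{\mathcal I+o_P(1)\}\log p .$$
Thus, for every $\delta>0$, $j$ is kept with probability at most $p^{\mathcal I+\delta-1+o(1)}+o(1)$.

For the second statement, rank the candidates by the absolute value of
$$\sqrt n\,E_n(b_a\xi_0X_l/\sigma^2)\big/\|b_a\xi_0/\sigma^2\|.$$
This statistic is standard normal for $l\in N$. For $l=j$ it equals $\{1+o_P(1)\}(2\mathcal I\log p)^{1/2}$. $\square$

### 5.2 Proofs of lemmas

Several proofs compare the path with a run from which some candidates are withheld, a device used in [8].

**Proof of Lemma 1.** Choose uniformly bounded $g\in\mathcal G$ with $g^2\ge\phi$ and $\|g\|^2\le1+\delta/4$. We have
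$$G_k(l)\ge\{E_n(gr_kX_l)\}^2/\|gX_l\|^2 .$$
For a vector $r$ independent of $X_l$, the event $\{E_n(grX_l)\}^2\ge(1-\delta/2)h\|gr\|^2$ has conditional probability at least $p^{-1+\delta/2+o(1)}$. The event $\|gX_l\|^2>1+\delta/2$ has probability at most $e^{-cn}=o(1/p)$.

Split $N$ into $K+1$ groups of size $p^{1-o(1)}$. For each group, run the procedure with that group withheld. Its residuals are independent of the group. By a binomial tail bound and a union bound, with probability tending to one each group contains $p^{\delta/3}$ indices with the required gain at every step $k\le K$ of its own run. At least one group is untouched by the first $K$ actual steps, and its run coincides with the actual one. $\square$

**Proof of Lemma 2.** Write $f=\sum_{j\in S}g_jX_j$ with $(g_j)_{j\in S}=\sum_{s=1}^LB_s\alpha_s$, where the $B_s$ are the normalized B-splines and $\alpha_s\in\mathbb R^S$. For a cell $I$, let $\alpha_I$ collect the coefficients of the $m$ B-splines active on $I$, and let $|f|_I^2=\sum_{T_i\in I}f_i^2$. Call $I$ *good for $S$* if
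$$\kappa^{-1}|\alpha_I|\le(L/n)^{1/2}|f|_I\le\kappa|\alpha_I|\quad\text{for all }\alpha .$$
We claim that for every $D$ there is a $\kappa$ such that, for large $n$, a given cell is bad for a given $S$ with probability at most $e^{-Dn/L}$.

Fix $\alpha_I$ of norm one. The $f_i$ in the cell are independent normal variables with second moments at most one. Hence
$$P(|f|_I^2>\kappa^2n/L)\le\exp\{(C-\kappa^2/4)n/L\}.$$
The active B-splines are linearly independent on $I$, and up to scaling only finitely many knot configurations occur. By the remark before (2), at least $cn/L$ of the second moments are therefore at least $c$. For those indices $P(|f_i|\le\delta)\le C\delta$, whatever the mean of $f_i$. Hence, for small $\delta$,
$$P\{|f|_I^2\le c\delta^2n/(2L)\}\le2^{Cn/L}(C\delta)^{cn/(2L)} .$$
Apply the first bound on a $\frac12$-net of the sphere, and the second on a sufficiently fine net of fixed mesh. Both nets have $e^{O(K)}=e^{o(n/L)}$ points. The claim follows after enlarging $\kappa$.

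Now fix an interval $W\subset[0,1]$. It contains a family of at least $c_WL$ disjoint runs of $m$ consecutive cells. Different cells are independent. The probability that more than half of these runs contain a bad cell is thus at most $2^L(me^{-Dn/L})^{c_WL/2}$. There are $e^{O(n)}$ sets $S$. For large $D$, with probability tending to one, every $S$ therefore has at least half of its runs entirely good.

Given $f$ with $\|f\|\le1$, one of these good runs satisfies $\sum_I|f|_I^2\le Cn/L$. The run is the support of some $B_s$. Let $f^-\in\mathcal V_S$ be obtained by setting $\alpha_{s'}=0$ for $s'>s$. Then $f^-=f$ to the left of the run and $f^-=0$ to its right. On the run, $|f^-|_I\le\kappa^2|f|_I$. For a point $t_W$ in the run, it follows that
$$\operatorname{dist}(1_{[0,t_W]}f,\mathcal V_S)=O(L^{-1/2}).$$

Apply this to each interval $W$ of a fixed fine partition of $[0,1]$. The function $\phi$ is uniformly close to a step function with jumps at the points $t_W$. Let $n\to\infty$ and then refine the partition. $\square$

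**Proof of Lemma 3.** (a) For fixed $J,J',\psi$, Bernstein's inequality bounds the probability of a deviation $\delta$ by $2e^{-c_\delta n}$. There are $4^{\#H}$ pairs of sets, and $\Phi$ has $\delta$-nets of size $e^{O(L)}$. By (3), a union bound applies.

The same argument bounds $\|\sqrt h\sum_{j\in J\cap H_a}X_j\|$ uniformly in $J$. The distance statements follow by replacing each $b_a$, and each coefficient in $S_0$, by a uniformly close spline.

(b) Fix $J\subset R\subset H$, and put $\xi=\epsilon+U_R$ and $v=\sigma^2+d_R$. The run with $R$ withheld depends only on $\xi$ and the covariates outside $R$. The vector $U_J-d_J\xi/v$ is independent of these, and it has independent centered normal coordinates of bounded variance. On $\{\|Y\|\le C\}$, the average in question for this run is thus conditionally centered normal with variance $O(1/n)$.

Take a union bound over $J$, $R$, $k$ and a net of $\Phi$. For $R=H\setminus S_k$, the modified run agrees with the actual one up to step $k$. This gives the first statement. The second is the case $J=H\setminus S_k$, divided by $\sigma^2$.

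(c) Put $\eta=\epsilon+\beta_jX_j$ and $s^2=\sigma^2+\beta_j^2$. Then
$$X_j=\beta_j\eta/s^2+Z,$$
where $Z$ has independent centered normal coordinates of variance at most one. The vector $Z$ is independent of the run with $j$ withheld, which agrees with the actual run as long as $j\notin S_k$. We work with the withheld run. Each bound below fails with probability at most $n^{-4}$, which permits a union bound over $j$, $k$ and the cells.

On each cell choose a Euclidean orthonormal basis $e_1,\dots,e_m$ of the polynomials evaluated at the design points. Its squared entries are at most $CL/n$, by (2). Bernstein's inequality for the resulting $m\times m$ Gram matrices gives
$$\|gX_j\|=\{1+o(1)\}\|g\|,\qquad\|g\epsilon\|\le C\|g\|\qquad(g\in\mathcal P). \tag{7}$$

The space $\mathcal V_{S_k}$ lies in the orthogonal sum of its restrictions to the cells, and each restriction has dimension at most $m\#S_k$. By a chi-square bound, the projection of each $e_iZ$ onto the corresponding restriction has squared Euclidean norm at most $C(L/n)(K+\log n)=o(1)$. Hence $\|P_k(gZ)\|=o(1)\|g\|$.

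By (7), $\|g\beta_j\eta/s^2\|=O(\sqrt h)\|g\|$. It follows that $\|gX_j-P_k(gX_j)\|=\{1+o(1)\}\|g\|$, and so
$$G_k(j)^{1/2}=\sup_{g\in\mathcal G}\frac{E_n(gr_kX_j)}{\|gX_j-P_k(gX_j)\|}=\{1+o(1)\}\|\Pi(r_kX_j)\|.$$

The conditionally Gaussian vector $\Pi(r_kZ)$ has mean squared norm at most $CL\|r_k\|^2/n$, by (2). Therefore $\|\Pi(r_kZ)\|^2=O(L\log n/n)=o(h)$. Finally, $\Delta=\eta/s^2-\epsilon/\sigma^2$ satisfies $\|g\Delta\|=O(\sqrt h)\|g\|$ by (7). Duality gives $\|\Pi(b_ar_k\Delta)\|=O(\sqrt h)$, and likewise $\|\Pi(b_ar_k\epsilon/\sigma^2)\|=O(1)$. These bounds prove (c). $\square$

**Proof of Lemma 4.** Replace the sets $S_{k_s}$ by deterministic nested sets $S^1\subset\dots\subset S^M$, with $\#(S^M\cap N)=i$. The vector $z_{k_s}$ lies in the affine space $\mathcal V_{S^s}-\sum_{j\in S^s}\beta_jX_j$, and its norm is bounded by Lemma 3(a). Replace it by a point of an $n^{-1}$-net of the relevant ball in this space. Enumerate the net measurably in the covariates of $S^s$. Replace $\gamma$ and $\psi$ by points of $n^{-1}$-nets in the sup norm. These replacements change the left side by $o_P(1)$.

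For a fixed choice, let $Q$ denote the left side. Then $Ee^{nQ/2}=1$. Indeed, given the covariates of $S^M$, the last term contributes the ratio of the $N((1+\psi)z,\operatorname{diag}(1/\gamma))$ density to the $N(0,\operatorname{diag}v)$ density, evaluated at $\xi\sim N(0,\operatorname{diag}v)$. This factor has mean one. Given the covariates of $S^s$, the $s$th factor has mean one by the normal moment generating function. We integrate in the order $s=M-1,\dots,1$.

Since $nh/2=\log p$, Markov's inequality gives $P(Q>hi+\delta)\le p^{-i}e^{-n\delta/2}$. The number of choices with a given $i$ is at most
$$p^i(M+1)^{K+\#H}e^{O(KL\log n)}=p^ie^{o(n)},$$
by (3). Summing over $i\le K$ completes the proof. $\square$

**Proof of Lemma 5.** We bound the decrease of the residual variance from below and from above, and show that the two bounds meet.

*Step 1: existence of limits.* By Lemma 2, $E_n(\phi r_kf)\to0$ whenever $f$ has bounded norm and is within $o(1)$ of $\mathcal V_{S_k}$. We call this *local orthogonality*. Together with Lemma 3 it gives, for $J\subset H\setminus S_k$,
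$$\begin{gathered}E_n(\phi r_kz_k)=o(1),\qquad E_n(\phi r_kU_J)=E_n(\phi d_Jr_k^2/v_k)+o(1),\\ E_n(\phi r_k\epsilon/\sigma^2)=E_n(\phi r_k^2/v_k)+o(1).\end{gathered} \tag{8}$$
For $\phi\ge0$ and $k\le k'$, it also gives
$$E_n(\phi r_{k'}^2)\le E_n(\phi r_k^2)+o(1)\le E(\phi v_k)+o(1). \tag{9}$$

Take $k=\lfloor x/h\rfloor$. By the Arzelà–Ascoli theorem, $hN_k$ and $v_k$ have subsequential limits $F$ and $v$, both Lipschitz in $x$. The measures in (b) have a vague limit $\Gamma$.

For rational $x$, take weak limits of the measures $n^{-1}\sum_ir_{k,i}^2\delta_{T_i}$. By (9), these have densities with respect to $P_T$ that are nonincreasing in $x$ and at most $v(x)$. Let $w$ be their right-continuous extension in $x$, and put $w(0-)=V$. For now, let $\theta=\operatorname{ess\,sup}_tw$.

Call $x>0$ *regular* if $Ew$ is continuous at $x$ and $\Gamma\{x\}=0$. All but countably many $x$ are regular. At regular points, (9) gives $E_n(\phi r_k^2)\to E\{\phi w(x)\}$.

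*Step 2: the lower bound.* Let $x<x'$ be regular, with corresponding steps $k<k'$, and let $J=H\cap(S_{k'}\setminus S_k)$. Then $d_J\to d=v(x)-v(x')$. For continuous $\alpha$ and $\phi\ge0$, local orthogonality at step $k'$ gives
$$E_n(\phi r_{k'}^2)\le E_n\{\phi(r_k-\alpha U_J)^2\}+o(1).$$
Use (8) and let $\alpha\to w(x)/v(x)$ in $L_2$. This yields $w(x')\le w(x)-d\,w(x)^2/v(x)^2$ almost everywhere. Summing over fine partitions shows that, for almost every $t$,
$$\nu_t=|dw|-(w/v)^2|dv|$$
is a nonnegative measure in $x\in[0,\infty)$. Let $\bar\nu=E\nu_T$.

Consider a step between $k$ and $k'$ that selects a member of $H_a$. Apply Lemma 3(c) and the inequality $\|\Pi y\|^2\ge2E_n(gy)-\|g\|^2$, with a spline $g$ close to $\alpha b_a$ and with $\alpha\ge0$. By (8) and (9), the gain divided by $h$ is at least
$$E[b_a^2\{2\alpha w(x')/v(x)-\alpha^2\}]-o(1).$$
Optimizing over $\alpha$ and adding all the gains, we obtain
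$$E\{w(x)-w(x')\}\ge E\{d\,w(x')^2/v(x)^2\}+\Gamma((x,x']).$$
By Lemma 1 and (9), each noise step in this range gains at least $h\{\theta(x')-o(1)\}$. Also $\Gamma\{0\}\le E\{V-w(0)\}=\bar\nu\{0\}$, by (9). Refining the partitions gives
$$\bar\nu\ge\Gamma\ge\theta\,dF. \tag{10}$$

*Step 3: the upper bound.* Let $hk\to x$, and apply Lemma 4 with regular intermediate times. By (8) and Lemma 3(a), its $s$th term tends to $E\{d(v-w)/v^2\}$. Here $v$ and $w$ are evaluated at the left endpoint of the block, and $d$ is the decrease of $v$ over the block. Under refinement, the sum tends to
$$E\log\frac V{v(x)}-E\int_0^x\frac w{v^2}|dv|.$$
Consequently,
$$\limsup\ \sup_{\gamma,\psi}E_n\{\log(\gamma V)+1-\gamma(r_k-\psi z_k)^2\}\le F(x)+E\int_0^x\frac w{v^2}|dv|. \tag{11}$$
For regular $x$, take $\psi=0$, let $\gamma$ approximate $1/\{w(x)+\delta\}$, and let $\delta\downarrow0$. This gives
$$E\log\frac V{w(x)}-E\int_0^x\frac w{v^2}|dv|\le F(x). \tag{12}$$
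In particular, $w(x)>0$ almost everywhere.

*Step 4: equality.* For almost every $t$,
$$\log\frac V{w(x)}\ge\int_{[0,x]}\frac{|dw(y)|}{w(y-)}=\int_0^x\frac w{v^2}|dv|+\int_{[0,x]}\frac{\nu_t(dy)}{w(y-)}.$$
The inequality is strict if $w(\cdot,t)$ has a jump in $[0,x]$. By (12) and (10),
$$F(x)\ge E\int_{[0,x]}\frac{\nu_T(dy)}{w(y-,T)}\ge\int_{[0,x]}\frac{\bar\nu(dy)}{\theta(y-)}\ge\int_{[0,x]}\frac{\Gamma(dy)}{\theta(y-)}\ge F(x).$$
So equality holds throughout, including in (12). It follows that $\bar\nu=\Gamma=\theta\,dF$. It also follows that, for almost every $t$, the function $w(\cdot,t)$ is continuous, starts at $V(t)$, and equals $\theta$ almost everywhere with respect to $\nu_t$. The chain rule gives $d\lambda=\nu_t/w^2=\nu_t/\theta^2$, which proves (b).

Thus $\lambda(\cdot,t)$ is continuous and nondecreasing, and it starts at zero. It always dominates $1/\theta-1/v$. Its increments are carried by the points of $\operatorname{supp}dF$ at which the two are equal. These properties give both forms of (c), as in Skorokhod's reflection lemma.

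The functions inside the supremum in (c) are equicontinuous in $t$. After a change on a null set of $t$, the function $w$ is therefore jointly continuous and positive. By (9), $E_n(\phi r_k^2)\to E\{\phi w(x)\}$ whenever $hk\to x$. Lemma 1 now gives the lower bound on the largest gain in (a).

*Step 5: gains of weak covariates.* It remains to exclude oscillation of the residual at the scale of the cells. We do so by perturbing the optimizer in (11). This follows the principle that an optimal source code has the empirical statistics of the optimal test channel [11].

Let $hk\to x$ and write $w=w(x)$ and $v=v(x)$. By Step 4 and continuity, the right side of (11) equals $E\log(V/w)$. Let $\bar w$ be a cellwise constant approximation of $w$. Take $\gamma=(1+\delta\psi_1)/\bar w$ and $\psi=\delta\psi_2$, with $\psi_1,\psi_2\in\Phi$. Expanding (11) in $\delta$ gives
$$\limsup\ \sup_{\psi_1,\psi_2}E_n\{\psi_1(1-r_k^2/\bar w)+2\psi_2r_kz_k/\bar w\}\le C\delta .$$
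Let $\delta\downarrow0$. Using the symmetry of $\Phi$, the identity $r_k\xi_k=r_k^2+r_kz_k$ and Lemma 3(b), we obtain
$$\sup_{\psi\in\Phi}|E_n\{\psi(r_k^2-w)\}|\to0,\qquad\sup_{\psi\in\Phi}|E_n(\psi y)|\to0, \tag{13}$$
where $y=b_a(r_k\epsilon/\sigma^2-w/v)$.

Let $g\in\mathcal G$ have $\|g\|=1$, and let $O$ be the union of the cells on which $\sup|g|>D$. By (2), $E_n1_O\le C/D^2$. Since $g1_{O^c}/D\in\Phi$, (13) gives $E_n(g1_{O^c}y)\to0$. Since $1_O\in\Phi$, (13) also gives $\|1_Or_k\|^2\le C/D^2+o(1)$. Hence
$$|E_n(g1_Oy)|\le C\|g\epsilon\|\,\|1_Or_k\|+C\|1_O\|\le C/D+o(1).$$
These bounds are uniform in $g$, and $D$ is arbitrary, so $\|\Pi y\|\to0$.

The function $b_aw/v$ is continuous, so $\|\Pi(b_aw/v)\|^2\to E(b_a^2w^2/v^2)=J_a(x)$. Lemma 3(c) completes the proof. $\square$
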